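\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\title{A Short Proof of the Primary Decodability Condition for a
Rate-Splitting Secondary Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-user primary multiple access channel shares its band with a
secondary link that performs rate-splitting. For a fixed input
distribution, Tadrous and Nafie determined exactly when their
achievable region of secondary rate versus primary sum rate loses no
point if the secondary receiver must decode one primary signal. Their
proof computes two rate polygons and compares them case by case. Here
the theorem is proved directly from the inequalities that define the
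regions. Rate is first moved from the primary user that is to be
decoded to the other primary user, which requires checking two
inequalities. The secondary receiver then decodes the former user
last. Only the chain rule and the independence of the inputs are used.
For the Gaussian channel with Gaussian inputs and positive gains and
powers, the same successive decoding step gives one short proof of
their two theorems on when a single power split attains a whole rate
region.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{pectrum} sharing lets a secondary link operate in a
band licensed to a primary network \cite{Akyildiz}. Each system then
interferes with the other, and each receiver may either decode an
interfering signal or treat it as noise. Decoding removes the
interference, but it also limits the rate of the interfering user. It
is therefore useful to know when a secondary receiver can decode a
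primary signal at no cost to the primary network.

Information theoretic studies of this setting often build on the
rate-splitting scheme of Han and Kobayashi \cite{HK}. In
\cite{Devroye} it is applied to a cognitive transmitter that knows the
primary message. In \cite{ICT} a rate-splitting secondary link
coexists with a primary multiple access channel (MAC) and treats the
primary signals as noise. A Gaussian MAC interfering with a
point-to-point link is also studied in \cite{Chaaban}. Tadrous and
Nafie \cite{TN}, \cite{TNj} compare the region $\cR^o(Z)$, in which
the secondary receiver decodes no primary signal, with the region
$\cR_i^r(Z)$, in which it decodes primary user $i$. Here $Z$ specifies
the input distribution. Their central result \cite[Theorem~5]{TN} is a
necessary and sufficient condition for $\cR^o(Z)\subseteq\cR_i^r(Z)$,
which gives their \emph{primary decodability condition}.

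In this paper we give shorter proofs of that result and of its
Gaussian companions. Specifically, we:
\begin{itemize}
\item Prove \cite[Theorem~5]{TN} for every discrete memoryless channel
(DMC) of the model and every admissible $Z$, without computing either
polygon (Theorem~\ref{th:main}).
\item Prove \cite[Theorems~7 and~8]{TN} by one argument, for Gaussian
inputs and positive gains and powers (Theorem~\ref{th:gauss}).
\item Deduce, under the same Gaussian assumptions, the decodability
condition for the regions taken over all power splits
(Corollary~\ref{cor:pdcg}).
\end{itemize}

The results are due to Tadrous and Nafie, and our contribution is the
proofs. Numbering and comparisons refer to the arXiv version
\cite{TN}, which is the one we have consulted. There, the proof of
Theorem~5 first needs explicit descriptions of both polygons, one of
them taken from the appendix of \cite{HK}. It then compares corner
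points and boundary lines in more than a dozen cases. The proof of
Theorem~8 checks monotonicity in the power split in sixteen further
cases. We instead map each rate tuple of one scheme to a rate tuple of
the other with the same two sums, so none of these computations is
needed. Our necessity arguments compare extreme rates, as those of
\cite{TN} do.

The tools are classical. Lemma~\ref{lem:sd} is the successive decoding
principle, and closely related chain rule arguments appear in
\cite{MK} and \cite{BEK}. Moving rate between two users is an exchange
step in the MAC polymatroid \cite{TseHanly}. Making a private message
public when the unintended receiver can decode it is the idea behind
the strong interference results of \cite{HK} and \cite{Sato}. All the
steps that we use are proved below.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:arr}
defines the regions and states the main theorem.
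Section~\ref{sec:gauss} treats the Gaussian channel and
Section~\ref{sec:conc} concludes. The two theorems are proved in the
appendices.

\section{Channel Model}
\label{sec:model}
\subsection{Basic Channel Model}
The channel is a DMC $\omega(y_py_s|x_1x_2x_s)$ with finite alphabets.
Primary users $1$ and $2$ send $X_1$ and $X_2$ at rates $R_1$ and
$R_2$ to a receiver that observes $Y_p$. The secondary user sends
$X_s$ to a receiver that observes $Y_s$. Throughout,
$\{i,j\}=\{1,2\}$.

\subsection{Rate-Splitting Channel}
The secondary message has a private part of rate $S$, carried by $U$,
and a public part of rate $T$, carried by $W$. The primary receiver
decodes $X_1$, $X_2$ and $W$. The secondary receiver decodes $U$ and
$W$, and possibly one primary signal $X_i$. The rates of interest are
\[
R_s=S+T,\qquad R_p=R_1+R_2 .
\]

Let $\mathcal P^*$ be the set of all $Z=QUWX_1X_2X_sY_pY_s$ on finite
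alphabets such that $X_1,X_2,U,W$ are conditionally independent given
the time sharing variable $Q$, the input $X_s$ is a function of
$(U,W,Q)$, and the outputs are generated by $\omega$.

Every mutual information and every independence statement below is
conditional on $Q$, which we omit from the notation except in
Theorem~\ref{th:main}. If $A,B,C$ are disjoint groups of independent
inputs, then $I(C;A|B)=0$, and hence
\begin{equation}
\label{eq:ind}
I(Y;A|B)\le I(YC;A|B)=I(Y;A|BC).
\end{equation}

\section{Achievable Rate Region}
\label{sec:arr}
\subsection{The Two Types of Regions}
For independent inputs $V_1,\dots,V_m$ and an output $Y$, let
$\Pi(Y;V_1,\dots,V_m)$ be the set of nonnegative vectors
$r=(r_1,\dots,r_m)$ such that
\begin{equation}
\label{eq:mac}
r(A):=\sum_{k\in A}r_k\le I(Y;V_A|V_{\bar A})
\end{equation}
for all $A\subseteq\{1,\dots,m\}$, where $\bar A$ is the complement of
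$A$. This is the usual MAC region. The order of the inputs only fixes
the order of the coordinates.

Fix $Z\in\mathcal P^*$. Both schemes impose on the primary receiver
the condition
\begin{equation}
\label{eq:P}
(R_1,R_2,T)\in\Pi(Y_p;X_1,X_2,W).
\end{equation}
The set $\delta^o(Z)$ consists of the tuples $(R_1,R_2,S,T)$ that
satisfy \eqref{eq:P} and
\begin{equation}
\label{eq:So}
(S,T)\in\Pi(Y_s;U,W).
\end{equation}
The set $\delta_i^r(Z)$ consists of those that satisfy \eqref{eq:P}
and
\begin{equation}
\label{eq:Sr}
(R_i,S,T)\in\Pi(Y_s;X_i,U,W).
\end{equation}
Written out, these are inequalities (14)--(23) and (48)--(61) of
\cite{TN}.\footnote{The term printed as $I(Y_p;WX_1X_2Q)$ in (54) of
\cite{TN} is read as $I(Y_p;WX_1X_2|Q)$, in agreement with (20)
there.} As in \cite{TN}, the regions $\cR^o(Z)$ and $\cR_i^r(Z)$ are
the images of $\delta^o(Z)$ and $\delta_i^r(Z)$ under
\[
(R_1,R_2,S,T)\mapsto(R_s,R_p).
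\]
They are achievable by standard random coding \cite{HK}, \cite{TN}.
Our statements concern the sets themselves, so that fact is not used.

The first lemma says that a receiver can add a signal to its list by
decoding it last.

\begin{lemma}
\label{lem:sd}
Let $V_0,V_1,\dots,V_m$ be independent. If
$r\in\Pi(Y;V_1,\dots,V_m)$ and
$0\le r_0\le I(Y;V_0|V_1\cdots V_m)$, then
$(r_0,r)\in\Pi(Y;V_0,V_1,\dots,V_m)$.
\end{lemma}
\begin{proof}
Let $A\subseteq\{1,\dots,m\}$, possibly empty. By \eqref{eq:ind},
$r(A)\le I(Y;V_A|V_{\bar A}V_0)$. By the chain rule,
\begin{align*}
r(A)+r_0&\le I(Y;V_A|V_{\bar A})+I(Y;V_0|V_AV_{\bar A})\\
&=I(Y;V_AV_0|V_{\bar A}).
\end{align*}
These are all the required inequalities.
\end{proof}

For the given $Z$ and $i$, put
\begin{equation}
\label{eq:abc}
\begin{gathered}
a=I(Y_p;X_i|W),\qquad b=I(Y_s;X_i|UW),\\
c=I(Y_p;X_j|WX_i).
\end{gathered}
\end{equation}

\begin{lemma}
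\label{lem:max}
The largest value of $R_p$ is $a+c$ in $\cR^o(Z)$, and
$\min\{a,b\}+c$ in $\cR_i^r(Z)$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:P} gives $R_p\le I(Y_p;X_1X_2|W)=a+c$ and
$R_j\le c$, while \eqref{eq:Sr} gives $R_i\le b$. This proves the
upper bounds. To attain them, take $S=T=0$ and $R_j=c$. If
$0\le R_i\le a$, then \eqref{eq:P} follows from $0\in\Pi(Y_p;W)$ by
adding $X_i$ and then $X_j$ with Lemma~\ref{lem:sd}. Condition
\eqref{eq:So} is trivial, and Lemma~\ref{lem:sd} gives \eqref{eq:Sr}
if also $R_i\le b$.
\end{proof}

\subsection{Inclusion of the Regions}
The main result is \cite[Theorem~5]{TN}.

\begin{theorem}
\label{th:main}
Let $Z\in\mathcal P^*$ and $i\in\{1,2\}$. Then
$\cR^o(Z)\subseteq\cR_i^r(Z)$ if and only if
\begin{equation}
\label{eq:pdc}
I(Y_p;X_i|WQ)\le I(Y_s;X_i|UWQ).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

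Condition \eqref{eq:pdc} reads $a\le b$. The proof shows why these two
quantities matter. The primary network never needs to give user $i$ a
rate above $a$. The secondary receiver, once it knows its own signals,
can decode user $i$ at any rate up to $b$.

Let $\cR^o$ and $\cR_i^r$ be the closures of the unions of $\cR^o(Z)$
and $\cR_i^r(Z)$ over $\mathcal P^*$. Taking unions in
Theorem~\ref{th:main} gives the primary decodability condition of
\cite{TN}.

\begin{corollary}
If \eqref{eq:pdc} holds for every $Z\in\mathcal P^*$, then
$\cR^o\subseteq\cR_i^r$.
\end{corollary}

\section{Gaussian Channel}
\label{sec:gauss}
Now let
\begin{align*}
Y_p&=\sqrt{g_1^p}X_1+\sqrt{g_2^p}X_2+\sqrt{g_s^p}X_s+n_p,\\
Y_s&=\sqrt{g_1^s}X_1+\sqrt{g_2^s}X_2+\sqrt{g_s^s}X_s+n_s,
\end{align*}
where $n_p$ and $n_s$ are independent zero mean Gaussian noises of
variance $N_0$. For $0\le\lambda\le1$, let $Z_\lambda$ be the
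following choice of inputs. The variable $Q$ is constant, $X_s=U+W$,
and $X_1,X_2,U,W$ are independent zero mean Gaussian variables with
variances $P_1$, $P_2$, $\lambda P_s$ and $(1-\lambda)P_s$. All gains,
all three powers and $N_0$ are assumed positive.

Let $\cR_g^o$ and $\cR_{ig}^r$ be the closures of the unions of
$\cR^o(Z_\lambda)$ and $\cR_i^r(Z_\lambda)$ over $\lambda$. All mutual
informations involved are finite, so Lemmas~\ref{lem:sd}
and~\ref{lem:max} and Theorem~\ref{th:main} hold for $Z_\lambda$ with
the same proofs. With $\tau(x)=\frac12\log_2(1+x)$, the quantities in
\eqref{eq:abc} are
\begin{equation}
\label{eq:abcg}
\begin{aligned}
a(\lambda)&=\tau\Big(\frac{g_i^pP_i}
{g_s^p\lambda P_s+g_j^pP_j+N_0}\Big),\\
b&=\tau\Big(\frac{g_i^sP_i}{g_j^sP_j+N_0}\Big),\\
c(\lambda)&=\tau\Big(\frac{g_j^pP_j}{g_s^p\lambda P_s+N_0}\Big).
\end{aligned}
\end{equation}
Thus $a$ and $c$ are strictly decreasing in $\lambda$, and $b$ is
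constant.

\subsection{Performance of Rate-Splitting}
The next theorem combines \cite[Theorems~7 and~8]{TN}.

\begin{theorem}
\label{th:gauss}
Assume positive gains, powers and noise variance, and let
$0\le\lambda\le1$.
\begin{enumerate}
\item $\cR^o(Z_\lambda)=\cR_g^o$ if and only if $\lambda=0$ and
\begin{equation}
\label{eq:go}
g_s^sN_0\le g_s^p(g_1^sP_1+g_2^sP_2+N_0).
\end{equation}
\item $\cR_i^r(Z_\lambda)=\cR_{ig}^r$ if and only if $\lambda=0$ and
\begin{equation}
\label{eq:gr}
g_s^sN_0\le g_s^p(g_j^sP_j+N_0).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

At $\lambda=0$, conditions \eqref{eq:go} and \eqref{eq:gr} say that
$I(Y_s;W)$ and $I(Y_s;W|X_i)$, respectively, are at most
$I(Y_p;W|X_1X_2)$. This is the other form in which \cite{TN} states
them. Positivity is implicit in \cite{TN} and cannot simply be
dropped: if $g_s^p=0$, then $\lambda=1$ attains $\cR_g^o$.

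\subsection{On Decoding One Primary Signal}
\begin{corollary}
\label{cor:pdcg}
Under the same assumptions, $\cR_g^o\subseteq\cR_{ig}^r$ if and only
if
\begin{equation}
\label{eq:pdcg}
\frac{g_i^p}{g_j^pP_j+N_0}\le\frac{g_i^s}{g_j^sP_j+N_0}.
\end{equation}
\end{corollary}
\begin{proof}
Inequality \eqref{eq:pdcg} says that $a(0)\le b$. If it holds, then
$a(\lambda)\le b$ for every $\lambda$, and Theorem~\ref{th:main} gives
the inclusion. Conversely, by Lemma~\ref{lem:max}, $\cR_g^o$ contains
a point with $R_p=a(0)+c(0)$, whereas $R_p\le b+c(0)$ throughout
$\cR_{ig}^r$. So the inclusion forces $a(0)\le b$.
\end{proof}

\section{Conclusion}
\label{sec:conc}
We proved the inclusion theorem of Tadrous and Nafie by one transfer
of rate between the primary users, followed by one successive decoding
step at the secondary receiver. In the Gaussian setting of
Section~\ref{sec:gauss}, the same decoding step at the primary
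receiver proves both of their theorems on the power split. Neither
proof needs an explicit description of the rate polygons.

\appendices
\section{Proof of Theorem \ref{th:main}}
\label{app:main}
By symmetry, take $i=1$.

\subsection{Sufficiency Part}
Suppose that $a\le b$, and let $(R_1,R_2,S,T)\in\delta^o(Z)$. We first
show that we may assume $R_1\le a$ without changing $(R_s,R_p)$.

If $R_1>a$, replace $(R_1,R_2)$ by $(a,R_p-a)$. The new rates are
nonnegative, and \eqref{eq:So} does not involve them. The left sides
of the seven inequalities in \eqref{eq:P} are
\begin{gather*}
T,\quad R_1,\quad R_1+T,\quad R_1+R_2,\quad R_1+R_2+T,\\
R_2,\quad R_2+T.
\end{gather*}
Only the last two increase. They remain within their bounds, because
\begin{align*}
R_p-a&\le I(Y_p;X_1X_2|W)-I(Y_p;X_1|W)\\
&=I(Y_p;X_2|WX_1),\\
R_p-a+T&\le I(Y_p;WX_1X_2)-I(Y_p;X_1)\\
&=I(Y_p;WX_2|X_1).
\end{align*}
Here we used \eqref{eq:P} for the original tuple and, in the second
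bound, the inequality $a\ge I(Y_p;X_1)$ from \eqref{eq:ind}. So the
new tuple lies in $\delta^o(Z)$.

Now $R_1\le a\le b=I(Y_s;X_1|UW)$. Lemma~\ref{lem:sd}, applied to
\eqref{eq:So} with $V_0=X_1$, gives \eqref{eq:Sr}. Hence the tuple
lies in $\delta_1^r(Z)$, and $(R_s,R_p)\in\cR_1^r(Z)$.

\subsection{Necessity Part}
If $\cR^o(Z)\subseteq\cR_1^r(Z)$, then Lemma~\ref{lem:max} gives
$a+c\le\min\{a,b\}+c$. Hence $a\le b$.

\section{Proof of Theorem \ref{th:gauss}}
\label{app:gauss}
We treat both parts together. Let $D$ be the set of primary users
decoded by the secondary receiver, so $D=\emptyset$ in part 1) and
$D=\{i\}$ in part 2). Write $\delta(\lambda)$ and $\cR(\lambda)$ for
the corresponding sets of tuples and of pairs at $Z_\lambda$. Thus
$\delta(\lambda)$ is defined by \eqref{eq:P} and
$(R_D,S,T)\in\Pi(Y_s;X_D,U,W)$, where $R_D$ and $X_D$ are omitted if
$D$ is empty. Put
\[
N=N_0+\sum_{k\in\{1,2\}\setminus D}g_k^sP_k .
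\]
Both \eqref{eq:go} and \eqref{eq:gr} then read
\begin{equation}
\label{eq:g}
g_s^s/N\le g_s^p/N_0 .
\end{equation}

\subsection{Sufficiency Part}
Assume \eqref{eq:g}, and let $(R_1,R_2,S,T)\in\delta(\lambda)$ for any
$\lambda$. Then
\begin{align*}
S&\le I(Y_s;U|WX_D)=\tau(g_s^s\lambda P_s/N)\\
&\le\tau(g_s^p\lambda P_s/N_0)=I(Y_p;U|WX_1X_2).
\end{align*}
Lemma~\ref{lem:sd}, applied to \eqref{eq:P} with $V_0=U$, gives
\[
(R_1,R_2,S,T)\in\Pi(Y_p;X_1,X_2,U,W).
\]
So both receivers can decode both $U$ and $W$. At each receiver, keep
only the inequalities that contain both of $S,T$ or neither. The
outputs depend on $(U,W)$ only through $X_s$, so these inequalities
say that
\begin{align*}
(R_1,R_2,S+T)&\in\Pi(Y_p;X_1,X_2,X_s),\\
(R_D,S+T)&\in\Pi(Y_s;X_D,X_s).
\end{align*}
These two sets do not depend on $\lambda$. At $\lambda=0$ we have
$U=0$ and $W=X_s$, and therefore $(R_1,R_2,0,S+T)\in\delta(0)$.

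Hence $\cR(\lambda)\subseteq\cR(0)$ for every $\lambda$. The set
$\cR(0)$ is closed, being a linear image of a compact polytope, so it
equals the closure of the union.

\subsection{Necessity Part}
Suppose that $\cR(\lambda)$ contains $\cR(\lambda')$ for every
$\lambda'$. By Lemma~\ref{lem:max} and \eqref{eq:abcg}, the largest
primary sum rate is strictly decreasing in the power split. Therefore
$\lambda=0$.

In $\delta(0)$ we have $S=0$ and
\[
T\le I(Y_p;W|X_1X_2)=\tau(g_s^pP_s/N_0).
\]
On the other hand, Lemma~\ref{lem:sd} with $V_0=U$ shows that
$\delta(1)$ contains the tuple with $R_1=R_2=T=0$ and
\[
S=I(Y_s;U|WX_D)=\tau(g_s^sP_s/N).
\]
So $\cR(1)\subseteq\cR(0)$ forces \eqref{eq:g}.

\end{document}
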